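# A short proof of the support theorem for probability generating functions induced by shock models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Q$ be a probability measure on $[0,\infty)$. The support theorem of Roychoudhury and Bhattacharjee (2008) states that if $\int yz(1-z+yz)^{-1}Q(dy)$, $0<z<1$, is the probability generating function of a positive integer valued random variable, then $Q$ is concentrated on $(0,2)$. We prove this in a few lines, with no further assumption on $Q$, by applying Fatou's lemma to the derivatives of odd order. Their criterion for when a Poisson shock model with a completely monotone survival function has completely monotone shock resistance probabilities then follows without Hausdorff's moment theorem. A triangular density shows that the interval $(0,2)$ cannot be shortened.

## 1. The Problem

For a probability measure $Q$ on $[0,\infty)$, put

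$$
\phi(z)=\int \frac{yz}{1-z+yz}\,Q(dy),\qquad 0<z<1. \tag{1.1}
$$

Suppose that $\phi$ is the probability generating function (p.g.f.) of a positive integer valued random variable $N$. Where can the mass of $Q$ lie? Every $Q$ concentrated on $(0,1]$ is admissible, since it gives a mixture of geometric laws. For $y>1$ the integrand has Taylor coefficients of both signs, but the negative ones may disappear on averaging.

Roychoudhury and Bhattacharjee [7] were led to this question by the shock models of Esary, Marshall and Proschan [3] and the strongly decreasing failure rate (SDFR) property of Bhattacharjee [1]. Their main result [7, Theorem 2.4] is that $Q(0,2)=1$. The proof given here rests on one observation: every $z$-derivative of odd order of the integrand in (1.1) is nonnegative, however large $y$ is. Fatou's lemma therefore gives $2Q[2,\infty)\le P(N=n)$ for all odd $n$, and these probabilities tend to zero.

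The argument in [7] splits the integral at $y=1$ and expresses both parts through auxiliary geometric variables. A binomial rearrangement lemma and a negative binomial summation lead to the series $\sum_k(1-y)^kz^k$, and the conclusion is drawn from its divergence. That last step needs more justification. At $y=2$ the series converges for every $z\in(0,1)$, and where it diverges it no longer represents the finite quantity $(1-z+yz)^{-1}$. We know of no later proof. One could adapt the complex variable method used for moment sequences by Liu and Pego [6, Section 2], which would involve analytic continuation, the Stieltjes inversion formula and a separate argument for an atom at $2$. Our proof neither expands the integrand nor leaves the real interval $(0,1)$, and it treats all of $[2,\infty)$ at once.

Obtaining moments from derivatives by Fatou's lemma is a classical device. We borrow it from the standard proof that a characteristic function with a derivative of even order at zero has a finite moment of that order (Chung [2, Theorem 6.4.1]). Mixtures whose parameter leaves its natural range have also been studied by Kella and Löpker [5] for binomial laws and by Townes [8] for Poisson laws. In [8], as in Corollary 2.1 below, only every second coefficient needs a sign check.

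The support theorem is Theorem 2.2. Its proof uses nothing else in this paper and may be read first.

## 2. Shock models and main results

Consider a device that receives shocks according to a Poisson process of rate $\lambda>0$ and fails at the $J$th shock, where $J$ is positive integer valued and independent of the process. With $\bar P_k=P(J>k)$, its life distribution $S$ has survival function

$$
\bar S(t)=\sum_{k=0}^\infty \bar P_k\,e^{-\lambda t}\frac{(\lambda t)^k}{k!},\qquad t\ge0. \tag{2.1}
$$

**Definition 2.1.** (i) $S$ is *SDFR* if $\bar S$ is completely monotone, that is, $(-1)^n\bar S^{(n)}(t)\ge0$ for all $n\ge0$ and $t>0$.

(ii) The sequence $(\bar P_k)$ is *discrete SDFR* if $(-\Delta)^n\bar P_k\ge0$ for all $n,k\ge0$, where $\Delta u_k=u_{k+1}-u_k$.

The link between (1.1) and (2.1) is the following result from [7, Theorem 2.3]. We include the Laplace transform computation of that paper in condensed form.

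**Theorem 2.1.** *The distribution $S$ in (2.1) is SDFR if and only if $Ez^J$ has the form (1.1) for some probability measure $Q$ on $[0,\infty)$. This measure is unique.*

*Proof.* Bernstein's theorem [4, Section XIII.4] says that a continuous function on $[0,\infty)$ with value $1$ at zero is completely monotone exactly when it is the Laplace transform of a probability measure on $[0,\infty)$. After rescaling, $S$ is thus SDFR exactly when

$$
\bar S(t)=\int e^{-\lambda ty}\,Q(dy),\qquad t\ge 0, \tag{2.2}
$$

for some probability measure $Q$. Let $s>0$ and $z=\lambda/(\lambda+s)$. Multiplied by $s$, the Laplace transforms of the two sides of (2.2) are

$$
(1-z)\sum_{k\ge0}\bar P_kz^k=1-Ez^J
\qquad\text{and}\qquad
\int\frac{s}{s+\lambda y}\,Q(dy)=1-\phi(z).
$$

Bounded continuous functions and probability measures on $[0,\infty)$ are determined by their Laplace transforms [4, Section XIII.1]. Hence (2.2) is equivalent to $Ez^J=\phi(z)$ on $(0,1)$, and it determines $Q$. $\square$

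We come to the main theorem.

**Theorem 2.2.** *Let $Q$ be a probability measure on $[0,\infty)$. If (1.1) is the p.g.f. of a positive integer valued random variable $N$, then $Q(0,2)=1$.*

*Proof.* Differentiating (1.1) $n\ge1$ times gives

$$
\frac{\phi^{(n)}(z)}{n!}=\int\frac{y(1-y)^{n-1}}{(1-z+yz)^{n+1}}\,Q(dy),\qquad 0<z<1. \tag{2.3}
$$

Each differentiation under the integral is valid: for $0<\delta\le z\le1-\delta$ we have $1-z+yz\ge\delta(1+y)$, so the integrand in (2.3) is at most $\delta^{-n-1}$ in absolute value.

For odd $n$ this integrand is nonnegative. By Fatou's lemma,

$$
P(N=n)=\lim_{z\downarrow0}\frac{\phi^{(n)}(z)}{n!}\ \ge\ \int y(1-y)^{n-1}\,Q(dy)\ \ge\ 2\,Q[2,\infty).
$$

Since $P(N=n)\to0$, we get $Q[2,\infty)=0$.

Finally, the integrand in (1.1) is at most $1$ and vanishes at $y=0$, so $1=\phi(1-)\le 1-Q\{0\}$. Thus $Q\{0\}=0$. $\square$

Once $Q$ is known to be concentrated on $(0,2)$, the integrand can safely be expanded. This recovers the moment formula [7, (2.9)] and the test that underlies the counterexample in [7].

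**Corollary 2.1.** *For a probability measure $Q$ on $[0,\infty)$, the function (1.1) is the p.g.f. of a positive integer valued random variable $N$ if and only if $Q(0,2)=1$ and the numbers $m_k=\int(1-y)^k\,Q(dy)$ satisfy $m_{2j-1}\ge m_{2j}$ for all $j\ge1$. In that case*

$$
P(N>k)=\int(1-y)^k\,Q(dy),\qquad k\ge0. \tag{2.4}
$$

*Proof.* By Theorem 2.2 we may assume $Q(0,2)=1$. Then $m_0=1$, and $m_k\to0$ by bounded convergence. For $0<y<2$, the integrand of (1.1) equals $\sum_{n\ge1}y(1-y)^{n-1}z^n$, whose $n$th term is at most $2z^n$ in absolute value. Integrating termwise,

$$
\phi(z)=\sum_{n\ge1}a_nz^n,\qquad a_n=\int y(1-y)^{n-1}\,Q(dy)=m_{n-1}-m_n. \tag{2.5}
$$

The sum $\sum_{n>k}a_n$ telescopes to $m_k$, so in particular $\sum_{n\geq 1} a_n=1$. As $a_n\ge0$ for odd $n$, the function $\phi$ is a p.g.f. exactly when $a_n\ge0$ for even $n$, and then (2.4) holds. $\square$

The next statement is [7, Theorem 2.5]. It is proved there using Hausdorff's moment theorem and the uniqueness of a compactly supported measure with given moments. Taking differences in (2.4) is enough.

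**Theorem 2.3.** *Let $S$ in (2.1) be SDFR, and let $Q$ be the measure of Theorem 2.1. Then $(\bar P_k)$ is discrete SDFR if and only if $Q(0,1]=1$.*

*Proof.* By Corollary 2.1 with $N=J$, we have $Q(0,2)=1$ and

$$
(-\Delta)^n\bar P_k=\int y^n(1-y)^k\,Q(dy),\qquad n,k\ge0.
$$

If $Q(0,1]=1$, all these numbers are nonnegative. Otherwise $Q(1,2)>0$, and monotone convergence gives

$$
(-\Delta)^n\bar P_1\le 1-\int_{(1,2)}y^n(y-1)\,Q(dy)\longrightarrow-\infty
\qquad (n\to\infty). \qquad\square
$$

Roychoudhury and Bhattacharjee construct admissible measures with support $[0,1+\alpha]$ for $0<\alpha<2/7$, and ask whether the condition $Q[2,\infty)=0$ can be sharpened. The following example shows that the constant $2$ cannot be lowered. Like theirs, it also shows that an SDFR shock model need not have discrete SDFR shock resistance probabilities.

**Counterexample.** Let $Q$ have density $1-y/2$ on $(0,2)$. Substituting $v=1-y$,

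$$
m_k=\frac12\int_{-1}^1v^k(1+v)\,dv=
\begin{cases}
1/(k+1), & k\text{ even},\\
1/(k+2), & k\text{ odd}.
\end{cases}
$$

Thus $m_{2j-1}=m_{2j}$ for all $j\ge1$. By Corollary 2.1, $\phi$ is the p.g.f. of a random variable $J$ with

$$
(\bar P_k)_{k\ge0}=\left(1,\tfrac13,\tfrac13,\tfrac15,\tfrac15,\dots\right).
$$

The corresponding $S$ is SDFR by Theorem 2.1, although $\Delta^2\bar P_1=-2/15<0$. Since the density is positive throughout $(0,2)$, no smaller interval can replace $(0,2)$ in Theorem 2.2. The closed support here is $[0,2]$, so the word "support" in the statement of [7, Theorem 2.4] must be read, as it is in the proof there, as a set of full measure.

We end with two further necessary conditions. Whenever (1.1) is the p.g.f. of $N$, taking $n=1$ in (2.5), and then summing $a_n$ over odd $n$ by monotone convergence, gives

$$
\int y\,Q(dy)=P(N=1)\le1,
\qquad
\int_{(0,2)}\frac{Q(dy)}{2-y}=P(N\text{ is odd})\le1.
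$$

The first shows that the assumption in [7, Theorem 2.6] that $Q$ has mean at most one holds automatically. The second limits the mass that $Q$ can place near $2$, and the counterexample attains equality in it.

## References

[1] Bhattacharjee, M. C. (2005). Strong versions of the DFR property. CAMS Research Report 0405-18, New Jersey Institute of Technology.

[2] Chung, K. L. (1974). *A Course in Probability Theory*, 2nd ed. Academic Press, New York.

[3] Esary, J. D., Marshall, A. W. and Proschan, F. (1973). Shock models and wear processes. *Ann. Probab.* **1** 627–649.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications* **II**, 2nd ed. Wiley, New York.

[5] Kella, O. and Löpker, A. (2022). On binomial thinning and mixing. arXiv:2202.10296.

[6] Liu, J.-G. and Pego, R. L. (2014). On generating functions of Hausdorff moment sequences. arXiv:1401.8052.

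[7] Roychoudhury, S. and Bhattacharjee, M. C. (2008). On the structure of a family of probability generating functions induced by shock models. In *Beyond Parametrics in Interdisciplinary Research: Festschrift in Honor of Professor Pranab K. Sen* (N. Balakrishnan, E. A. Peña and M. J. Silvapulle, eds.). IMS Collections **1**. doi:10.1214/193940307000000536. arXiv:0805.2246.

[8] Townes, F. W. (2024). Mixed Poisson families with real-valued mixing distributions. arXiv:2407.17614.
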